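\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\man}[1]{\text{man}(#1)}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Linear Proof of the Fundamental Causal Coarsening Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fundamental Causal Coarsening Theorem of \citet{Chalupka2016a} says that,
outside a set of measure zero, micro-states that are equivalent under
observation are also equivalent under manipulation. We derive it from a single
identity. Once the distribution of the cause is held fixed, the observational
probabilities equal the causal ones plus a linear function of the confounding,
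so the exceptions lie on finitely many hyperplanes. The argument handles causes
and effects together, applies to every fixed causal mechanism, and needs no
result on the zeros of polynomials. The measure is Lebesgue measure on the
parameters of the model. The original statement can also be read as referring to
a lower-dimensional measure on the systems with given observational partitions.
We show that this reading is false in all but the trivial cases.
\end{abstract}

\section{INTRODUCTION}
In neuroscience, climate science and medicine, observations are plentiful and
experiments are scarce. Causal feature learning
\citep{Chalupka2015,Chalupka2016a} therefore groups micro-states by their
observed behavior, and then experiments on one representative of each group.
This is sound if states grouped by observation are never separated by
manipulation. The Fundamental Causal Coarsening Theorem (fCCT) asserts that they
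almost never are.

The proofs we know of follow the treatment of faithfulness by \citet{Meek1995}.
They write an observational tie as a polynomial equation, construct parameters
at which the equation fails, and invoke the lemma of \citet{Okamoto1973} that
the zeros of a non-zero polynomial have measure zero. The algebra is done once
for the cause and again for the effect. This article makes three contributions:
\begin{enumerate}
\item We prove both parts of fCCT by one linear argument
(Theorem~\ref{thm:main}). Beyond linear algebra, it uses only Fubini's theorem
and the fact that a hyperplane has measure zero.
\item We deduce a version that is conditional on the observational partitions,
and a version with a fixed confounding partition (Corollary~\ref{cor:side}).
\item We settle which measure the theorem can refer to. The last step of the
original proof passes to a measure restricted to the given observational
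partitions. For that measure we disprove the claim (Theorem~\ref{thm:fail}).
\end{enumerate}

\subsection{A Motivating Example: One Neuron}
\label{sec:example}
Let $H$, $I$ and $J$ take values in $\{0,1\}$ and record whether an animal is
alert, whether it sees a light, and whether a neuron fires. Suppose that $H$ is
a fair coin, that $I$ copies $H$ with probability $(1+s)/2$, and that
\[
P(J=1\mid h,i)=a+bi+ch .
\]
Switching the light on changes the firing probability by $b$. A passive observer
sees the difference
\[
P(J=1\mid I=1)-P(J=1\mid I=0)=b+cs .
\]
The observer wrongly merges the two stimuli exactly when $b\neq0$ and $b+cs=0$.
Whatever $a$, $b$ and $c$ are, this happens for at most one $s$, because $b+cs$
is affine in $s$ and is non-zero at $s=0$. The general proof is this same
observation with a matrix in place of $s$.

\section{CAUSAL AND OBSERVATIONAL PARTITIONS}
The model and the partitions in this section are those of
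\citet{Chalupka2016a}.

\subsection{The Generative Model}
A cause $I$ and an effect $J$ range over finite sets $\calI$ and $\calJ$ of
sizes $M$ and $N$. A hidden confounder $H$ takes $K$ values. A \emph{system} is
a triple $(\alpha,\beta,\gamma)$ of probability tables
\[
\alpha_{j,h,i}=P(j\mid h,i),\qquad
\beta_{i,h}=P(i\mid h),\qquad
\gamma_h=P(h),
\]
whose product is the joint distribution. We call $\alpha$ the \emph{mechanism}.
Each table ranges over a product of simplices. Lebesgue measure on a convex set
always means that of its affine hull.

Write $\pi_i=P(i)=\sum_h\gamma_h\beta_{i,h}$. Conditioning on $i$ requires
$\pi_i>0$, which we assume throughout. For each $\gamma$ this excludes only a
measure-zero set of $\beta$. The probabilities of $j$ under manipulation and
under observation of $i$ are
\begin{equation}
P(j\mid\man{i})=\sum_h\alpha_{j,h,i}\gamma_h,
\qquad
P(j\mid i)=\frac1{\pi_i}\sum_h\alpha_{j,h,i}\gamma_h\beta_{i,h}.
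\label{eq:tables}
\end{equation}
They form the \emph{causal table} and the \emph{observational table}, with rows
indexed by $\calI$ and columns by $\calJ$.

\subsection{Partitions and Violations}
\begin{definition}[Causal Partition, Observational Partition]
The \emph{fundamental causal partitions} $\Pi_c(\calI)$ and $\Pi_c(\calJ)$ group
together the equal rows and the equal columns, respectively, of the causal
table. The \emph{observational partitions} $\Pi_o(\calI)$ and $\Pi_o(\calJ)$ do
the same for the observational table. A pair of partitions is \emph{realizable}
if it is the pair of observational partitions of some system.
\end{definition}

One partition \emph{coarsens} another if each of its cells is a union of cells
of the other.

\begin{definition}[Violation]
A system is a \emph{violation} if $\Pi_c(\calI)$ does not coarsen
$\Pi_o(\calI)$, or $\Pi_c(\calJ)$ does not coarsen $\Pi_o(\calJ)$.
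\end{definition}

In words, two rows or two columns agree in the observational table and disagree
in the causal one. The violations are described by finitely many equalities and
inequalities between continuous functions, so they form a Borel set.

\section{THE FUNDAMENTAL COARSENING THEOREM}

\subsection{Coarsening for Every Mechanism}
\begin{theorem}[Fundamental Causal Coarsening]
\label{thm:main}
For every $\alpha$ and $\gamma$, the set of $\beta$ that make
$(\alpha,\beta,\gamma)$ a violation has Lebesgue measure zero. Consequently, for
any given $(\Pi_o(\calI),\Pi_o(\calJ))$, the following sets have Lebesgue
measure zero in the parameter space:
\begin{enumerate}
\item the systems with these observational partitions whose $\Pi_c(\calI)$ does
not coarsen $\Pi_o(\calI)$, and
\item the systems with these observational partitions whose $\Pi_c(\calJ)$ does
not coarsen $\Pi_o(\calJ)$.
\end{enumerate}
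\end{theorem}

The numbered statements are the two parts of fCCT. The first sentence is
stronger, and it is what steps (2i) and (2ii) of the original proof establish
for $\calJ$. The extra strength matters because non-trivial macro-variables are
themselves a measure-zero phenomenon \citep{Chalupka2016b}. A statement about
almost every mechanism could miss all the structured mechanisms of interest.

The proof is in Supplementary Material (Sec.~\ref{sec:proof}). It measures
confounding by $\delta_{i,h}=P(i\mid h)-P(i)$, which takes the place of $s$ in
the example. With $P(I)$ fixed, the observational table is affine in $\delta$.
At $\delta=0$ the system is a randomized experiment, and the two tables
coincide.

\subsection{Coarsening Under Side Conditions}
\begin{corollary}[Conditional Coarsening]
\label{cor:side}
\leavevmode
\begin{enumerate}
\item Draw $(\alpha,\gamma)$ from an arbitrary distribution, and then draw
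$\beta$ from a conditional distribution that has a density. Given any pair of
observational partitions of positive probability, a violation has conditional
probability zero. There is such a prior under which every realizable pair has
positive probability.
\item Fix $\alpha$, $\gamma$ and a partition of $\calI$. Let $B$ be the convex
set of $\beta$ such that $\beta_{i,h}=\beta_{i',h}$ for all $h$ whenever $i$ and
$i'$ share a cell. The violations have Lebesgue measure zero in $B$.
\end{enumerate}
\end{corollary}

Part 1 gives a precise sense in which coarsening is typical \emph{among} the
systems with given observational partitions. Part 2 covers the setting of
\citet{Chalupka2017}, as stated by \citet[Theorem~3]{Huang2025}. There the
causal partition is fixed, along with the \emph{confounding partition} that
groups equal rows of $\beta$. Fixing the causal partition costs nothing here,
since it depends only on $(\alpha,\gamma)$.

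\section{THE CHOICE OF MEASURE}
The original statement of fCCT does not name the space that carries its Lebesgue
measure. The integral computed in its proof is over the whole parameter space,
as in Theorem~\ref{thm:main}, and \citet[Proposition~1]{Kinney2020} likewise
state the result within the set of all joint distributions. Step (2iii) of the
original proof suggests a second reading. It solves the observational ties for
some entries of $\alpha$, and takes $\beta$, $\gamma$ and the remaining entries
as free parameters.

The example of Sec.~\ref{sec:example} shows that this reverses the conclusion.
Solving the tie gives $b=-cs$, with $a$, $c$ and $s$ free, and every such system
with $cs\neq0$ is a violation. The same happens in general.

\begin{definition}[Restricted Measure]
\label{def:restricted}
Fix a realizable pair of partitions. Let $A(\beta,\gamma)$ be the convex set of
mechanisms whose observational table has equal rows within each given cell of
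$\calI$ and equal columns within each given cell of $\calJ$. A property holds
almost everywhere for the \emph{restricted measure} if, for almost every
$(\beta,\gamma)$, it holds for Lebesgue-almost every $\alpha\in A(\beta,\gamma)$.
\end{definition}

Any choice of free entries of $\alpha$ gives affine coordinates on
$A(\beta,\gamma)$, so it does not matter which entries are eliminated.

\begin{theorem}[Failure for the Restricted Measure]
\label{thm:fail}
Let $K,M,N\geq2$ and fix a realizable pair of partitions. Almost everywhere for
the restricted measure, the observational partitions are exactly the given ones
and both causal partitions consist of singletons. The same holds if
$A(\beta,\gamma)$ is replaced by the set of mechanisms that produce a prescribed,
strictly positive observational table with these partitions.
\end{theorem}

Under the second reading, then, each part of fCCT fails almost everywhere as
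soon as its observational partition has a cell with more than one element. The
remaining cases are trivial: every partition coarsens the partition into
singletons, and the two tables coincide if $K$, $M$ or $N$ equals one.

The gap in step (2iii) is that the preceding steps vary $\beta$ while $\alpha$
stays fixed. After the elimination, $\alpha$ moves with $\beta$, and the
polynomial that expresses the tie vanishes identically.

\section{DISCUSSION AND CONCLUSION}
We take the outer frame of the proof from \citet{Chalupka2015,Chalupka2016a},
who build on \citet{Meek1995}: fix some parameters, consider finitely many ties,
and integrate. The closest later argument is that of \citet{Chalupka2017}. In
the adaptations of it by \citet{Kinney2020} and \citet{Huang2025}, $\alpha$ and
$\beta$ are fixed, a tie becomes a quadratic equation in $\gamma$, and a further
construction shows that this equation is non-trivial.

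Our change is to fix $P(I)$ along with $\alpha$ and $\gamma$. The equations then
become affine, which removes the polynomial lemma. The randomized experiment
shows that all of them are non-trivial at once, which removes the constructions.
Comparing entries of the tables removes the distinction between cause and
effect. The identity we use, Eq.~\eqref{eq:key}, is not new. It is the familiar
expression of selection bias as a covariance divided by a mean propensity, known
in survey sampling from \citet{Bethlehem1988}. That measure-zero arguments can
reverse on a lower-dimensional model is also familiar from discussions of
faithfulness \citep[see, e.g.,][]{Wang2025}, though we know of no earlier
statement of Theorem~\ref{thm:fail}.

For experiment design, the two theorems identify what is assumed when one tests
a single representative of each observational class. The practice is justified
if the confounding $P(I\mid H)$ is not tuned to the mechanism. An observed tie
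does not by itself supply that justification.

\section{SUPPLEMENTARY MATERIAL: THE FUNDAMENTAL COARSENING THEOREM}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\alpha$ and $\gamma$, and write $\beta_{i,h}=\pi_i+\delta_{i,h}$. Then
$\beta\mapsto(\pi,\delta)$ is an affine bijection from
$\{\beta:\sum_i\beta_{i,h}=1\text{ for all }h\}$ onto
$\{\pi:\sum_i\pi_i=1\}\times V$, where $V$ is the linear space
\[
V=\Big\{\delta:\ \sum_i\delta_{i,h}=0\text{ for all }h,\quad
\sum_h\gamma_h\delta_{i,h}=0\text{ for all }i\Big\}.
\]
In these coordinates Eq.~\eqref{eq:tables} reads
\begin{equation}
P(j\mid i)=P(j\mid\man{i})+\frac1{\pi_i}\sum_h\alpha_{j,h,i}\gamma_h\,\delta_{i,h}.
\label{eq:key}
\end{equation}

Now fix $\pi$ as well. In a violation of either kind, some two entries that
differ in the causal table are equal in the observational table. For any two
entries that differ in the causal table, Eq.~\eqref{eq:key} shows that their
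observational difference is an affine function of $\delta\in V$ that is non-zero
at $\delta=0$. Its zero set is therefore empty or a hyperplane of $V$. There are
finitely many pairs of entries, so the violating $\delta$ have measure zero in
$V$.

By Fubini's theorem, integrating over $\pi$ gives the first claim. Integrating
also over $(\alpha,\gamma)$ shows that the set of all violations has measure
zero, and this set contains sets 1 and 2.
\end{proof}

\section{SUPPLEMENTARY MATERIAL: CONDITIONAL AND RESTRICTED MEASURES}
Nothing in this section is needed for Theorem~\ref{thm:main}. We use repeatedly
that an affine equation which fails at one point of a convex set fails almost
everywhere on that set.

\begin{proof}[Proof of Corollary~\ref{cor:side}]
(1) By Theorem~\ref{thm:main} a violation has probability zero. This remains
true after conditioning on an event of positive probability.

To construct the prior, take a realizable pair and an observational table $T$
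that induces it. Draw $\beta$ and $\gamma$ uniformly. Independently, draw
$\alpha$ uniformly from the convex set of mechanisms in which $\alpha_{j,h,i}$
depends on $i$ and $j$ only through their cells of a partition that groups equal
rows, respectively columns, of $T$, and does not depend on $h$. The
observational table is then $\alpha$ itself, so it has all the required ties.
Each unwanted tie is a linear condition on $\alpha$ that fails at
$\alpha_{j,h,i}=T_{i,j}$. Hence the given pair occurs with probability one. Any
admissible prior that gives positive mixture weight to each of these finitely
many priors has the stated property.

(2) The set $B$ contains the strictly positive table $\beta_{i,h}=1/M$, so its
affine hull is cut out by the stated equalities and by $\sum_i\beta_{i,h}=1$.
Rows $i$ and $i'$ of $\beta$ are equal if and only if $\pi_i=\pi_{i'}$ and rows
$i$ and $i'$ of $\delta$ are equal. In the coordinates $(\pi,\delta)$ the hull
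is thus the product of an affine space of $\pi$ and a linear subspace
$V'\subseteq V$. The proof of Theorem~\ref{thm:main} applies with $V'$ in place
of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $T$ be a strictly positive observational table with the given partitions. If
none is prescribed, take any table with these partitions and average it with the
constant table $1/N$.

Since $K,M\geq2$, almost every $(\beta,\gamma)$ has positive entries and no
constant row $(\beta_{i,h})_h$. Fix such a pair and write $A=A(\beta,\gamma)$.
Both tables are linear in $\alpha$. It therefore suffices to show that each of
the finitely many unwanted equalities, between two rows or two columns of either
table, fails at some point of $A$.

The mechanism $\alpha^0_{j,h,i}=T_{i,j}$ lies in $A$, and both of its tables
equal $T$. This disposes of the unwanted equalities in the observational table.

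For the causal table, take any $i$ and any $j\neq j'$. Put
$w_h=P(h\mid i)=\gamma_h\beta_{i,h}/\pi_i$. Row $i$ of $\beta$ is not constant,
so $w$ and $\gamma$ are distinct probability vectors, and hence linearly
independent. Choose $v\in\mathbb{R}^K$ with
\[
\sum_h v_hw_h=0,\qquad \sum_h v_h\gamma_h=1 .
\]
For every $h$, add $\epsilon v_h$ to $\alpha^0_{j,h,i}$ and subtract it from
$\alpha^0_{j',h,i}$. For small $\epsilon$ the result is a mechanism, because $T$
is strictly positive. Its observational table is still $T$, so it lies in $A$.
Its causal table is $T$ with entry $(i,j)$ raised by $\epsilon$ and entry
$(i,j')$ lowered by $\epsilon$. For all but finitely many $\epsilon$, row $i$ of
this table differs from every other row, and column $j$ differs from column
$j'$. As $i$, $j$ and $j'$ were arbitrary, every equality between two rows or
two columns of the causal table fails somewhere on $A$.
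\end{proof}

\end{document}
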